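# Strong Laws and a Vanishing Iterated Logarithm Constant for Scrambled Net Approximations of Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation in a stochastic program is often replaced by an average over scrambled quasi–Monte Carlo points. We determine the almost-sure behavior of this approximation for Owen's nested scrambling of any $(t,s)$-sequence in fixed dimension, with no smoothness in the integration variable. The strong laws of Kolmogorov and Marcinkiewicz–Zygmund hold under exactly the Monte Carlo moment conditions. For every square integrable function, the error is almost surely $o(\sqrt{\log\log n/n})$, so the constant in the law of the iterated logarithm is zero. This holds uniformly over classes with polynomial $L^2$ bracketing numbers. The rate cannot be improved when the points have distinct first coordinates. It fails, even for a bounded integrand, under linear scrambling, which has the same variance. As applications, we obtain epi-convergence for nonnegative normal integrands on Polish spaces and almost-sure rates for Lipschitz programs.

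**Key words.** stochastic programming, randomized quasi–Monte Carlo, scrambled nets, law of the iterated logarithm, epigraphical convergence

**AMS subject classifications.** 90C15, 65C05, 60F15, 60G42

## 1. Introduction

After a change of variables, many problems in stochastic programming and statistics take the form

$$v=\inf_{\theta\in\Theta}G(\theta),\qquad G(\theta)=\int_{\mathbf Y}g(y,\theta)\,\mathbb P(dy),\tag{1.1}$$

where $\mathbb P$ is Lebesgue measure on $\mathbf Y=[0,1)^s$. The function $g(\cdot,\theta)$ is often unbounded or discontinuous. In practice one chooses random points $Y_i=Y_i(\xi)$ and solves

$$v_n=\inf_{\theta\in\Theta}G_n(\theta),\qquad G_n(\theta)=\int_{\mathbf Y}g(y,\theta)\,\mathbb P_n(\xi,dy),\qquad \mathbb P_n=\frac1n\sum_{i=1}^n\delta_{Y_i}.\tag{1.2}$$

Hess and Seri [7] reduce the almost-sure consistency of (1.2) to strong laws for the scalar integrals $\mathbb P_nf$. For Monte Carlo sampling these laws are classical. Integrability of $f$ gives $\mathbb P_nf\to\mathbb Pf$. For $f\in L^2$, the Hartman–Wintner theorem [6] gives

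$$\limsup_{n\to\infty}\ \pm\frac{\mathbb P_nf-\mathbb Pf}{\lambda_n}=\sqrt{2\operatorname{Var}f}\quad\text{a.s.},\qquad \lambda_n=\sqrt{\frac{\log\log n}{n}}.\tag{1.3}$$

Deterministic quasi–Monte Carlo rules need Riemann integrability, and scrambled nets are proposed in [7, Example B.1] as a compromise between the two methods. This raises two questions. Does scrambling keep the full generality of Monte Carlo? And for rough integrands, is it more accurate than Monte Carlo along almost every run?

We answer both affirmatively for Owen's nested scrambling [15]. Our main result is that the right-hand side of (1.3) becomes zero for every $f\in L^2$, uniformly over classes with polynomial bracketing numbers. We also show that the strong laws below the second moment hold under exactly the Monte Carlo conditions.

The closest earlier result is due to Owen and Rudolf [19], who proved $\mathbb P_nf\to\mathbb Pf$ a.s. for $f\in L^p$ with $p>1$, leaving the case $p=1$ open; see also the survey [18]. Owen [16, 17] showed that the variance is $o(1/n)$ for $f\in L^2$. By the Borel–Cantelli lemma, this gives an almost-sure error $o(n^{-1/2}(\log n)^{1/2+\varepsilon})$ along geometric sample sizes, which is weaker than the Monte Carlo rate. Randomized quasi–Monte Carlo approximations of (1.1) are studied in [9, 8, 13], and almost-sure Monte Carlo rates in [1].

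No argument based only on variances can give our main result. Matoušek's linear scrambling [12] has the same variance as nested scrambling for every integrand, although its errors are known to be distributed very differently [20]. We exhibit a bounded integrand for which its error is almost surely not even $O(\lambda_n)$.

The difficulty is that the error is a chaos of order $s$ in the random permutations, and such variables need not have Gaussian tails. We prove a Gaussian bound, up to a small exceptional probability, once a band of $O(\log\log n)$ frequency levels has been removed. The band moves with $n$, and orthogonality makes its contribution summable.

Section 2 describes the schemes. Section 3 states the main results, and section 4 applies them to (1.2). All proofs are in section 5. Appendix A collects three inequalities used there.

## 2. Scrambled nets: The framework

Fix a base $b\ge2$ and identify points of $[0,1)$ with their digit sequences. A *node of depth $l$* is the set of points with $l$ prescribed leading digits. For $k\in\mathbb N_0^s$, a *$k$-box* is a product of nodes of depths $k_1,\dots,k_s$. Its volume is $b^{-|k|}$, where $|k|=\sum_jk_j$. A *block* of size $b^m$ is a set of indices $\{rb^m+1,\dots,(r+1)b^m\}$ with $r\in\mathbb N_0$.

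Throughout, $(a_i)_{i\ge1}$ is a *$(t,s)$-sequence*: for $m\ge t$, every block of size $b^m$ puts exactly $b^t$ points in every $k$-box with $|k|=m-t$. The Sobol' and Faure sequences are examples. Consequently,

$$\text{a block of size }N\text{ puts at most }b^t\max(1,Nb^{-|k|})\text{ points in any }k\text{-box.}\tag{2.1}$$

*Example* 2.1 (nested scrambling). Attach an independent uniform permutation of $\{0,\dots,b-1\}$ to every node in every coordinate. In each coordinate, the $l$th digit of $Y_i$ is the image of the $l$th digit of $a_i$ under the permutation at the node of depth $l-1$ containing $a_i$.

*Example* 2.2 (linear scrambling). Let $b$ be prime. Independently in each coordinate, map the digit vector $a$ to $Ma+e$ modulo $b$. Here $e$ is uniform, and $M$ is an independent uniform lower triangular matrix with nonzero diagonal.

In both examples each $Y_i$ has law $\mathbb P$. The law of each pair $(Y_i,Y_{i'})$ is also the same in both: common leading digits stay common, the first differing digits become a uniform pair of distinct digits, and later digits become independent and uniform.

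We write $\mu$ and $\mathbb E$ for probability and expectation with respect to the scrambling $\xi$.

## 3. Main results

We begin with the laws of large numbers.

**Theorem 3.1.** *Consider nested scrambling. Let $1\le p<2$ and let $f:\mathbf Y\to\mathbb R$ be measurable. If $f\in L^p$, then*

$$\mathbb P_nf-\mathbb Pf=o(n^{1/p-1})\qquad\mu\text{-a.s.}$$

*If $f\notin L^p$, then $\mu$-a.s. $\limsup_n n^{1-1/p}|\mathbb P_nf-c|=\infty$ for every $c\in\mathbb R$.*

An *$\varepsilon$-bracket* is a set $\{f:l\le f\le u\}$ with $l,u\in L^2$ and $\|u-l\|_2\le\varepsilon$. For a class $\mathcal G$ of measurable functions, consider the following assumption.

**(B)** There are $K,\alpha\ge1$ such that, for every $\varepsilon\in(0,1]$, the class is covered by at most $K\varepsilon^{-\alpha}$ $\varepsilon$-brackets.

The central result is the following.

**Theorem 3.2.** *Consider nested scrambling. If $\mathcal G$ satisfies* (B)*, then*

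$$\lim_{n\to\infty}\sqrt{\frac n{\log\log n}}\ \sup_{f\in\mathcal G}|\mathbb P_nf-\mathbb Pf|=0\qquad\mu\text{-a.s.}$$

*In particular, $\mathbb P_nf-\mathbb Pf=o(\lambda_n)$ a.s. for every $f\in L^2$.*

*Remark* 3.1. Both theorems hold along all sample sizes, not only powers of $b$. They are asymptotic statements for fixed $b,t,s$, and we claim no uniformity in the dimension.

The last theorem shows that the rate is sharp and that the type of scrambling matters.

**Theorem 3.3.**

(a) *Consider nested scrambling, and suppose that the $a_i$ have distinct first coordinates. For every positive sequence $\varepsilon_n\to0$ there is a bounded measurable $f$ such that $\limsup_n|\mathbb P_nf-\mathbb Pf|/(\varepsilon_n\lambda_n)=\infty$ a.s.*

(b) *Under linear scrambling, $\mathbb P_nf\to\mathbb Pf$ a.s. for every $f\in L^1$.*

(c) *For the linearly scrambled van der Corput sequence in base $2$, there is a bounded measurable $f$ such that*

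$$\limsup_{n\to\infty}\frac{\sqrt n\,|\mathbb P_nf-\mathbb Pf|}{\exp\big(\frac1{10}\sqrt{\log\log n}\big)}=\infty\qquad\mu\text{-a.s.}$$

*Remark* 3.2. The van der Corput sequence is the first coordinate of the Sobol' sequence, so (c) applies to the latter in every dimension. For the function in (c), $\limsup_n|\mathbb P_nf-\mathbb Pf|/\lambda_n$ is zero under nested scrambling, positive and finite under Monte Carlo, and infinite under linear scrambling.

## 4. Applications

### 4.1. Consistency without moment conditions

In this subsection, $\Theta$ is a Polish space and $g:\mathbf Y\times\Theta\to[0,\infty]$ is Borel. The first corollary combines our scalar laws with the principle of [7].

**Corollary 4.1.** *If $g(y,\cdot)$ is lower semicontinuous for almost all $y$, then $G_n$ epi-converges to $G$ a.s., under either scrambling.*

For compact $\Theta$, it follows that $v_n\to v$ and that cluster points of minimizers of (1.2) solve (1.1). Without compactness or semicontinuity, Monte Carlo may be inconsistent. Nested scrambling is consistent whenever Monte Carlo is.

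**Corollary 4.2.** *If the optimal values of the Monte Carlo approximations converge to $v$ in probability, then $v_n\to v$ a.s. under nested scrambling.*

### 4.2. Rates for optimal values and solutions

Let $\Theta$ be a compact subset of a Euclidean space, and let $g$ be real valued and measurable in $y$. We use the usual Lipschitz assumption.

**(L)** There is $L\in L^2$ such that $|g(y,\theta)|\le L(y)$ and $|g(y,\theta)-g(y,\theta')|\le L(y)|\theta-\theta'|$ for all $y,\theta,\theta'$.

**Corollary 4.3.** *Consider nested scrambling, assume* (L)*, and let $\theta_n$ minimize $G_n$.*

(a) *Almost surely, $v_n-v=o(\lambda_n)$ and $G(\theta_n)-v=o(\lambda_n)$.*

(b) *Suppose also that $\Theta$ is convex, that $g(y,\cdot)$ is continuously differentiable near $\Theta$ with partial derivatives satisfying* (L)*, and that $G(\theta)\ge G(\theta^*)+c|\theta-\theta^*|^2$ on $\Theta$ for some $\theta^*\in\Theta$ and $c>0$. Then $|\theta_n-\theta^*|=o(\lambda_n)$ a.s.*

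*Remark* 4.1. Under Monte Carlo, (1.3) and $v_n\le G_n(\theta^*)$ give $\limsup_n|v_n-v|/\lambda_n\ge\sqrt{2\operatorname{Var}g(\cdot,\theta^*)}$ for every solution $\theta^*$. So (a) is a strict improvement unless the cost at every solution is deterministic.

### 4.3. Distribution functions

Probabilistic constraints lead to discontinuous integrands, which are also covered.

**Corollary 4.4.** *Under nested scrambling, for every measurable $h:\mathbf Y\to\mathbb R$,*

$$\sup_{x\in\mathbb R}|\mathbb P_n(h\le x)-\mathbb P(h\le x)|=o(\lambda_n)\qquad\mu\text{-a.s.}$$

## 5. Proofs

Scrambling is nested unless stated otherwise. The exponent $q$ is always a power of $2$. Constants $C$ may depend on $b,t,s,q$, and further dependence is indicated. For a set of indices $A$, put

$$S_Af=\sum_{i\in A}\big(f(Y_i)-\mathbb Pf\big),\qquad S_n=S_{\{1,\dots,n\}}.$$

For a block $B$, let $M_B(f)$ be the maximum of $|S_Af|$ over initial segments $A$ of $B$. Write $M_N$ when $B=\{1,\dots,N\}$. Note that

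$$|f|\le w\quad\Longrightarrow\quad M_B(f)\le M_B(w)+2|B|\,\mathbb Pw.\tag{5.1}$$

Suprema over function classes will always be bounded by measurable variables, and moment bounds refer to those variables.

As in [16], we use the Haar decomposition. Let $E^j_l$ average out all digits after the $l$th in coordinate $j$. Put $D^j_0=E^j_0$ and $D^j_l=E^j_l-E^j_{l-1}$ for $l\ge1$. Then

$$f=\sum_{k\in\mathbb N_0^s}f_k,\qquad f_k=D^1_{k_1}\cdots D^s_{k_s}f,$$

is an orthogonal decomposition, and $\|f_k\|_\infty\le2^s\|f\|_\infty$. Set $k^-_j=\max(k_j-1,0)$. We use two facts repeatedly.

**(E)** If $B$ is a block of size $b^m$ and $|k|\le m-t$, then $S_Bf_k=0$. Indeed, $f_k$ is constant on $k$-boxes, and scrambling permutes these boxes.

**(Z)** Let $l\ge1$, and let $I$ be the node of depth $l-1$ containing coordinate $j$ of $a_i$. Among the permutations of coordinate $j$, the variable $(D^j_lf)(Y_i)$ depends only on those at $I$ and its ancestors. It has mean zero with respect to the permutation at $I$.

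### 5.1. Moment inequalities

**Lemma 5.1.** *For a block $B$ of size $N=b^m$ and $q\ge2$,*

$$\|S_Bf\|_q\le C\big(N^{1/2}\|f\|_2+N^{1/q}\|f\|_q\big).$$

*Proof.* We may assume that $\mathbb Pf=0$ and that finitely many $f_k$ are nonzero. By (E),

$$S_Bf=\sum_{|k|>m-t}\ \sum_{k^-\text{-boxes }I}Z_{k,I},\qquad Z_{k,I}=\sum_{i\in B:\,a_i\in I}f_k(Y_i).$$

Fix all coordinates but one, and reveal the permutations of that coordinate in order of depth. By (Z), the $Z_{k,I}$ are martingale differences in the corresponding index. Applying (A.1) in each coordinate in turn gives $\|S_Bf\|_q^2\le C\|\sum Z_{k,I}^2\|_{q/2}$.

By (2.1), each $Z_{k,I}$ has at most $C$ terms. With $\varphi=\sum_kf_k^2$, we obtain

$$\|S_Bf\|_q^2\le C\Big\|\sum_{i\in B}\varphi(Y_i)\Big\|_{q/2}.$$

This settles $q=2$. For $q\ge4$, the right-hand side is at most $C(N\|f\|_2^2+\|S_B\varphi\|_{q/2})$. Iterating (A.1) also gives $\|\varphi\|_{r/2}\le C\|f\|_r^2$ for $r=4$ and $r=q$. By induction on $q$,

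$$\|S_B\varphi\|_{q/2}\le C\big(N^{1/2}\|f\|_4^2+N^{2/q}\|f\|_q^2\big).$$

Finally, $N^{1/4}\|f\|_4\le\max(N^{1/2}\|f\|_2,N^{1/q}\|f\|_q)$ by Hölder's inequality. ∎

The set $\{1,\dots,n\}$ splits into fewer than $b$ blocks of each size $b^j\le n$. Hence

$$\mathbb E(S_nf)^2\le Cn\|f\|_2^2.\tag{5.2}$$

This bound involves only pairs of points, so it also holds for linear scrambling.

**Lemma 5.2.** *Let $B$ be a block of size $N=b^m$ and let $q\ge4$. If $|f|\le\tau$ and $\nu:=N\|f\|_2^2/\tau^2\le1$, then $\mathbb EM_B(f)^q\le C\tau^q\nu$.*

*Proof.* Take $\tau=1$ and number the indices of $B$ from $1$ to $N$. For $0\le j\le m$, put $F_j=f\mathbf 1_{\{|f|\le b^{-j/2}\}}$ and $w_j=F_j-F_{j+1}$, with $F_{m+1}=0$. Given $n\le N$, let $n_j$ be the largest multiple of $b^{m-j}$ not exceeding $n$, and let $n_{-1}=0$. Then

$$S_nf=\sum_{j=0}^m(S_{n_j}-S_{n_{j-1}})F_j+\sum_{j=0}^{m-1}(S_n-S_{n_j})w_j.$$

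The interval $(n_{j-1},n_j]$ consists of at most $b$ blocks of size $b^{m-j}$. The interval $(n_j,n]$ lies in one such block $B'$, so

$$|(S_n-S_{n_j})w_j|\le S_{B'}|w_j|+2b^{m-j}\mathbb P|w_j|\le S_{B'}|w_j|+Cb^{-j/2}\nu.$$

For $\varphi\in\{F_j,|w_j|\}$, Lemma 5.1 gives $\mathbb E|S_{B'}\varphi|^q\le C\nu b^{-jq/2}$. There are $b^j$ blocks $B'$, so

$$\big\|\max_{B'}|S_{B'}\varphi|\big\|_q\le C\nu^{1/q}b^{-j(1/2-1/q)}.$$

Summing over $j$ proves the lemma. ∎

The next lemma, like the previous one, uses Ossiander's adaptive truncation [14].

**Lemma 5.3.** *Let $\mathcal F$ satisfy* (B)*, and let $N=b^m$, $0<\eta\le1/2$, and $q\ge8\alpha$. Suppose that $|f|\le\Delta_0$ for all $f\in\mathcal F$, where $\|\Delta_0\|_2\le\eta$ and $\Delta_0\le\eta\sqrt N$. Then, with $C$ depending also on $K$,*

$$\mathbb E\sup_{f\in\mathcal F}M_N(f)^q\le CN^{q/2}\eta^{q/2}.$$

*Proof.* Put $\varepsilon_j=\eta^{2^j}$ and choose $J\ge1$ with $\varepsilon_J\le\eta/N$. For $j\ge1$, let $[l_j,l_j+\Delta_j]$ be a bracket containing $f$ from a fixed cover by $\varepsilon_j$-brackets as in (B). Put $l_0=0$ and $A_j=\bigcap_{i\le j}\{\Delta_i\le\varepsilon_i\sqrt N\}$, so that $A_0=\mathbf Y$. Then

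$$f=\sum_{j=1}^J(l_j-l_{j-1})\mathbf 1_{A_j}+\sum_{j=1}^J(f-l_{j-1})\mathbf 1_{A_{j-1}\setminus A_j}+(f-l_J)\mathbf 1_{A_J}.$$

The last term is bounded by $\eta/\sqrt N$ and contributes at most $2\eta\sqrt N$ to $M_N(f)$. The $j$th term of the second sum is dominated by $w_j=\Delta_{j-1}\mathbf 1_{A_{j-1}\setminus A_j}$. Since $\mathbb P(A_{j-1}\setminus A_j)\le1/N$, we have $N\,\mathbb Pw_j\le\varepsilon_{j-1}\sqrt N$.

Both $w_j$ and $(l_j-l_{j-1})\mathbf 1_{A_j}$ have $L^2$ norm at most $2\varepsilon_{j-1}$ and supremum norm at most $2\varepsilon_{j-1}\sqrt N$. As $f$ varies, each ranges over at most $\prod_{i=1}^jK\varepsilon_i^{-\alpha}\le K^j\varepsilon_{j-1}^{-4\alpha}$ functions. Lemma 5.2 and (5.1) give

$$\big\|\sup_fM_N(f)\big\|_q\le C\sqrt N\sum_{j\ge1}K^{j/q}\varepsilon_{j-1}^{1/2}\le C\sqrt{N\eta}.\qquad∎$$

### 5.2. A Gaussian bound above the critical frequencies

The following proposition is the main step. Its proof counts quadruples of points, in the spirit of de Jong's fourth moment method [3].

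**Proposition 5.4.** *Let $m,r\ge1$ be integers, $N=b^m$, $\delta=b^{-r}$, and $0<\sigma\le1$. Suppose that $\|f\|_2\le\sigma$, that $\|f\|_\infty^2\le\delta N$, and that*

$$f_k=0\quad\text{whenever }k\in\{0,\dots,m\}^s\text{ and }|k|<m+2sr.$$

*Then, for all $A\subseteq\{1,\dots,N\}$ and $x>0$,*

$$\mu\big(|S_Af|>x\sigma\sqrt N\big)\le Ce^{-x^2/C}+C\sigma^{-4}m^{7s}\delta,$$

*where $C$ depends only on $b,t,s$.*

*Proof.* Let $h$ be a function with $D^j_0h=0$. For a node $I$ of depth $l-1$ in coordinate $j$, let $Z_I$ be the sum of $(D^j_lh)(Y_i)$ over those $i\in A$ for which coordinate $j$ of $a_i$ lies in $I$. By (Z), given the other coordinates, $S_Ah=\sum_IZ_I$ is a martingale to which (A.3) applies. Put $V=\sum_IZ_I^2$.

We shall split $f$ into one part that vanishes at $Y_1,\dots,Y_N$ with probability at least $1-C\delta$, and at most $C$ other parts $h$. For each of the latter we find a coordinate $j$ for which

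$$\mu(V>C\sigma^2N)\le C\sigma^{-4}m^{7s}\delta.\tag{5.3}$$

The proposition then follows from (A.3).

*Step 1: levels above $m$.* The components with $k\notin\{0,\dots,m\}^s$ add up to the sum of the $s$ functions

$$h=E^1_m\cdots E^{j-1}_m(\mathrm{Id}-E^j_m)f,\qquad 1\le j\le s.$$

For such an $h$, use coordinate $j$. A node of depth at least $m$ contains at most $b^t$ of the points. So $V\le b^t\sum_{i\le N}\varphi(Y_i)$, where $\varphi=\sum_{l>m}(D^j_lh)^2$. We have $\mathbb P\varphi\le\sigma^2$, and $\mathbb P\varphi^2\le C\|h\|_4^4\le C\delta N$ by (A.1). Chebyshev's inequality and (5.2) give (5.3).

*Step 2: splitting the remaining levels.* For $k\in\{0,\dots,m\}^s$ and a $k^-$-box $J$, call $f_k\mathbf 1_J$ a *piece*, and call $(k_j,J_j)$ its *$j$th side*. The pieces are orthogonal. The *mass* of a side is the sum of the squared $L^2$ norms of the pieces having that side. A side is *light* if $k_j\ge1$ and its mass is at most $\delta$.

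Each coordinate has at most $2/\delta$ sides that are not light. So at most $(2/\delta)^s$ pieces have no light side. A nonzero piece is supported on a box of volume at most $b^s\delta^{2s}/N$. The probability that some $Y_i$, $i\le N$, falls in the support of a piece with no light side is therefore at most $C\delta$.

Sort the other pieces by their first light coordinate $j$ and by the parities of $\lfloor k_l/r\rfloor$ for $l\ne j$. Let $h$ be the sum of one class, and relabel coordinates so that $j=1$. Then $\|h\|_2\le\sigma$ and $h_k^2\le C\delta N$. It remains to prove (5.3) for $h$, using coordinate 1. From now on, only indices with $h_k\ne0$ are considered.

*Step 3: near and far terms.* Let $\omega_l(i,i')$ be the number of common leading digits of $a_i$ and $a_{i'}$ in coordinate $l$. Then

$$V=\sum_{k,k':\,k_1=k_1'}\ \ \sum_{i,i'\in A:\ \omega_1(i,i')\ge k_1-1}h_k(Y_i)h_{k'}(Y_{i'}).\tag{5.4}$$

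Put $k$ and $k'$ in the same *group* if $k_1=k'_1$ and $\lfloor k_l/r\rfloor=\lfloor k'_l/r\rfloor$ for all $l\ne1$. Define

$$\bar k_1=k_1-1,\qquad \bar k_l=r\max(\lfloor k_l/r\rfloor-1,0)\quad(l\ne1).$$

The vector $\bar k$ depends only on the group, and $|\bar k|\ge|k|-2sr\ge m$. A term of (5.4) is *near* if $k,k'$ are in the same group and $a_i,a_{i'}$ are in the same $\bar k$-box. Otherwise it is *far*.

The near terms form a sum of squares, one for each group and each $\bar k$-box. Such a box contains at most $b^t$ of the points, so

$$V_{\rm near}\le b^t\sum_{i\le N}\varphi(Y_i),\qquad \varphi=\sum_{\text{groups }\Gamma}\Big(\sum_{k\in\Gamma}h_k\Big)^2.$$

Here $\mathbb P\varphi\le\sigma^2$ and $\varphi\le Cm^{2s}\delta N$. As in Step 1, $V_{\rm near}$ satisfies (5.3).

For a term of (5.4), define $d\in\mathbb N_0^s$ by $d_l=\min(\omega_l(i,i'),k_l^-,k_l'^-)$. Whether the term is far depends only on $(k,k',d)$. Every far term has a coordinate $l_0$ with

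$$d_{l_0}<\max(k_{l_0},k'_{l_0})-r.\tag{5.5}$$

If the groups differ, this holds because the parity condition forces $|k_{l_0}-k'_{l_0}|>r$ for some $l_0$. If they agree, it holds because $d_{l_0}<\bar k_{l_0}\le k_{l_0}-r$ for some $l_0$.

Let $Q$ be the sum of the far terms with a given $(k,k',d)$. We claim that

$$\mathbb EQ^2\le Cm^s\delta N^2.\tag{5.6}$$

There are at most $(m+1)^{3s}$ triples. So the claim gives $\mathbb EV_{\rm far}^2\le Cm^{7s}\delta N^2$, and hence (5.3). By symmetry we may assume $k_{l_0}\ge k'_{l_0}$.

*Step 4: the quadruples that contribute.* Let $U=\{l:k_l=k'_l,\ d_l=k_l^-\}$. Then $1\in U$ and $l_0\notin U$. Expand $\mathbb EQ^2$ as a sum of terms

$$\mathbb E\big[h_k(Y_{i_1})h_{k'}(Y_{i_2})h_k(Y_{i_3})h_{k'}(Y_{i_4})\big],\tag{5.7}$$

where both $(i_1,i_2)$ and $(i_3,i_4)$ have the vector $d$. Let $I^1,I^3$ be the $k^-$-boxes containing $a_{i_1},a_{i_3}$, and let $I^2,I^4$ be the $k'^-$-boxes containing $a_{i_2},a_{i_4}$.

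In coordinate $l$, say that factor $\nu$ of (5.7) is *attached* to the node $I^\nu_l$ if its level in that coordinate is at least 1. By (Z), the term vanishes unless every attached factor has another factor attached to the same node or to a descendant. For a nonzero term, this has the following consequences.

- If $l\in U$, then $I_l^1=I_l^2$ and $I_l^3=I_l^4$, by the definition of $U$.
- If $l\notin U$ and $k_l=k'_l$, then $I^1_l\ne I^2_l$ and $I^3_l\ne I^4_l$. Hence $\{I_l^1,I_l^2\}=\{I_l^3,I_l^4\}$.
- If $k_l>k'_l$, then $I_l^1=I_l^3$. If $I_l^2$ and $I_l^4$ differed, both would have to contain $I_l^1$, which is impossible since they have equal depth. So $I_l^2=I_l^4$. The case $k_l<k'_l$ is symmetric.

Thus, in each coordinate, the four factors form two pairs, and each pair shares a node. Call these nodes $P_l$ and $P_l'$, and let $c_l$ be the depth of the smallest node containing both. We have $c_l=d_l$ for $l\notin U$, and $c_l\le d_l=k_l^-$ for $l\in U$.

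Fix the pairings and the vector $c$. There are at most $Cm^s$ choices. Put $e_l=c_l$ for $l\in U$ and $e_l=k_l^-$ for $l\notin U$. By these definitions and (5.5),

$$|d|+|e|=|k^-|+|c|,\qquad |e|\ge|c|+r.\tag{5.8}$$

There are at most $N$ choices for $i_1$. The $d$-box of $a_{i_2}$ is then determined. Given $i_1$ and $i_2$, the $e$-box of $a_{i_3}$ is determined. Given these three indices, $I^4$ is determined, and it contains at most $b^t$ of the points. By (2.1), the number of quadruples is at most

$$CN(1+Nb^{-|d|})(1+Nb^{-|e|}).\tag{5.9}$$

*Step 5: the size of each term.* Let $H$ be the function whose value on each $k^-$-box is the maximum of $|h_k|$ there. Define $H'$ in the same way from $h_{k'}$. On each $k^-$-box, $H^2$ is at most $b^s$ times the mean of $h_k^2$, and similarly for $H'$.

The scrambled images of the pairs $(P_l,P'_l)$ are independent over $l$. Each is uniform among pairs of nodes with the given depths whose smallest common node has depth $c_l$. Its law is therefore at most twice the following law: choose a uniform node of depth $c_l$, then choose the two nodes independently and uniformly inside it.

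Under the latter law, condition on the $c$-box $D$ so chosen. We then have $2s$ independent nodes, each occurring in exactly two of the four factors. Let $\rho(D)$ and $\rho'(D)$ be the means of $h_k^2$ and $h_{k'}^2$ over $D$. Applying (A.2) to $H,H',H,H'$ bounds the absolute value of (5.7) by

$$Cb^{-|c|}\sum_D\rho(D)\rho'(D)\le C\rho^*,\qquad \rho^*=\max_D\rho(D),$$

where we used $\|h_{k'}\|_2\le1$. We have three bounds:

$$\rho^*\le C\delta N,\qquad \rho^*\le b^{|c|},\qquad \rho^*\le\delta b^{|d|}.$$

The first two follow from $h_k^2\le C\delta N$ and $\|h_k\|_2\le1$. For the third, the first coordinate of $D$ contains $b^{d_1-c_1}$ nodes of depth $k_1-1=d_1$. By lightness, each carries at most $\delta$ of the integral of $h_k^2$. Hence $\rho(D)\le\delta b^{|c|+d_1-c_1}\le\delta b^{|d|}$.

Multiplying by (5.9) and using (5.8), the total for the fixed pairings and $c$ is at most

$$CN\rho^*\big(1+Nb^{-|d|}+Nb^{-|e|}+N^2b^{-|k^-|-|c|}\big)\le CN^2\big(\delta+\delta+b^{-r}+Nb^{-|k^-|}\big).$$

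Since $|k^-|\ge m+2sr-s\ge m+r$, this is at most $C\delta N^2$. This proves (5.6). ∎

### 5.3. Proofs of the main results

*Proof of Theorem* 3.1. Let $f\in L^p$. For $N=b^m$, put $\tau=N^{1/p}$, $F_m=f\mathbf 1_{\{|f|\le\tau\}}$, and $\nu_m=N\|F_m\|_2^2/\tau^2$. Summing geometric series gives

$$\sum_m\nu_m<\infty,\qquad \sum_mN\,\mathbb P(|f|>\tau)<\infty.$$

By Lemma 5.2 and the Borel–Cantelli lemma, $M_N(F_m)=o(\tau)$ a.s. Almost surely, for large $m$, we also have $f(Y_i)=F_m(Y_i)$ for all $i\le N$. Finally,

$$N\,\mathbb P|f-F_m|\le\tau\,\mathbb P\big(|f|^p\mathbf 1_{\{|f|>\tau\}}\big)=o(\tau).$$

Hence $M_N(f)=o(N^{1/p})$ a.s., which is the first assertion.

Now let $f\notin L^p$ and $x>0$. Put $\varphi^m=\mathbf 1_{\{|f|>xb^{m/p}\}}$ and $B_m=\{b^m+1,\dots,2b^m\}$. The count

$$T_J=\sum_{m\le J}\sum_{i\in B_m}\varphi^m(Y_i)$$

satisfies $\mathbb ET_J\to\infty$. Expand $T_J-\mathbb ET_J$ into orthogonal terms $Z_{k,I}$ as in Lemma 5.1. Only blocks with $m<|k|+t$ contribute to $Z_{k,I}$. Their indices are at most $b^{|k|+t}$, so $Z_{k,I}$ again has at most $C$ terms. Thus $\operatorname{Var}T_J\le C\,\mathbb ET_J$, and the increasing sequence $T_J$ tends to infinity a.s.

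As $x$ is arbitrary, $\limsup_n|f(Y_n)|/n^{1/p}=\infty$ a.s. The second assertion follows by taking differences of consecutive sums. ∎

*Proof of Theorem* 3.2.

*Step 1: reduction.* Fix $\sigma\in(0,1]$. Choose a finite $\sigma$-net of $\mathcal G$ in $L^2$ consisting of functions with finitely many Haar components. By (E), $S_n\psi$ is bounded in $n$ for each such function $\psi$. Subtract from each member of $\mathcal G$ a nearest element of the net. The resulting class $\mathcal F$ satisfies (B) with the same $\alpha$. It has an envelope $L\in L^2$, and $\|f\|_2\le\sigma$ on $\mathcal F$.

With $N=b^m$, it suffices to prove

$$\limsup_{m\to\infty}\ \sup_{f\in\mathcal F}\frac{M_N(f)}{\sqrt{N\log m}}\le C_0\sigma\quad\text{a.s.},\tag{5.10}$$

where $C_0$ depends only on $b,t,s,\alpha$. The other constants below may depend on $\mathcal F$ and $\sigma$, and $m$ is always large.

*Step 2: the critical band.* Fix $q\ge8\alpha+8$ and set

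$$r=\lceil(7s+\alpha+4)\log_bm\rceil,\qquad r_0=\lceil2\log_bm\rceil,\qquad \delta=b^{-r},$$

$$\tau=\delta\sqrt N,\qquad T=\delta^{-2s}\sqrt N.$$

Let $\Pi_mf$ be the sum of the $f_k$ with $k\in\{0,\dots,m\}^s$ and $m-r_0-t<|k|<m+2sr$. Define

$$\beta_m=\mathbb P\big(L^2\mathbf 1_{\{\tau<L\le T\}}\big),\qquad \eta_m=\max\Big(\frac1m,\ \sqrt{\beta_m},\ \sup_{f\in\mathcal F}\|\Pi_mf\|_2\Big),$$

and $\gamma_m=\beta_m+\eta_m^{\alpha+3}+m^{-2}$. Since $\mathcal F$ is totally bounded in $L^2$, we have $\eta_m\to0$. We claim that

$$\sum_m\frac{\gamma_m}{\log m}<\infty.\tag{5.11}$$

For each $a>0$, the sum of $1/\log m$ over those $m\ge3$ with $|m-x|\le a\log m$ is bounded uniformly in $x$. Taking $x=2\log_bL(y)$ and $x=|k|$ gives, respectively,

$$\sum_m\frac{\beta_m}{\log m}<\infty,\qquad \sum_m\frac{\|\Pi_mf\|_2^2}{\log m}\le C\|f\|_2^2.$$

Apply the second bound to an $\varepsilon$-net of $\mathcal F$ with at most $C\varepsilon^{-\alpha}$ elements. It shows that the sum of $1/\log m$ over those $m$ with $\sup_f\|\Pi_mf\|_2>2\varepsilon$ is at most $C\varepsilon^{-\alpha-2}$. Summing over dyadic $\varepsilon$ proves (5.11).

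Call random variables $\zeta_m\ge0$ *negligible* if $\mathbb E\zeta_m^q\le CN^{q/2}\gamma_m$. By (5.11), negligible variables are a.s. $o(\sqrt{N\log m})$. From now on write $\eta=\eta_m$.

*Step 3: large values.* We remove the set $\{L>\tau\}$ in three parts.

First consider $\{L>\sqrt N\}$. Almost surely, for large $m$, this set contains no $Y_i$ with $i\le N$. Its contribution to $M_N(f)$ is then at most $N\,\mathbb P(L\mathbf 1_{\{L>\sqrt N\}})\le C\sqrt N$.

Next, the contribution of $\{\tau<L\le\eta\sqrt N\}$ is negligible, uniformly over $\mathcal F$, by Lemma 5.3.

The remaining part is dominated by $w=L\mathbf 1_{\{\eta\sqrt N<L\le\sqrt N\}}$. Since $\tau\le\eta\sqrt N$, we have $\|w\|_2^2\le\beta_m$, so $M_N(w)$ is negligible by Lemma 5.2. Also $N\,\mathbb Pw\le\sqrt N\beta_m/\eta\le\sqrt N$, and (5.1) applies.

It thus suffices to prove (5.10) with $f$ replaced by $f^\circ=f\mathbf 1_{\{L\le\tau\}}$.

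*Step 4: finitely many functions and sample sizes.* Cover $\mathcal F$ by at most $C\eta^{-\alpha}\le Cm^\alpha$ $\eta$-brackets. Pick one member of $\mathcal F$ from each, and call the resulting set $\mathcal F_m$.

Within a bracket $[l,u]$, the difference between $f^\circ$ and the truncated representative is bounded by $\min(u-l,2\tau)$, and $2\tau\le\eta\sqrt N$. By Lemma 5.3, the supremum of $M_N$ over all these differences has $q$th moment at most $CN^{q/2}\eta^{q/2-\alpha}$. It is therefore negligible.

Split $\{1,\dots,N\}$ into blocks $B$ of size $N'=Nb^{-r_0}$. Since $\tau\le\sqrt{N'}$, Lemma 5.2 gives

$$\mathbb E\max_{f\in\mathcal F_m}\max_BM_B(f^\circ)^q\le Cm^\alpha b^{r_0}N'^{\,q/2}\le Cm^{\alpha+2-q}N^{q/2}.$$

This maximum is negligible too. It remains to bound $S_nf^\circ$ for $f\in\mathcal F_m$ and multiples $n\le N$ of $N'$. There are at most $Cm^{\alpha+2}$ such pairs $(f,n)$.

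*Step 5: three frequency ranges.* Write

$$f^\circ=f^{\rm low}+\Pi_mf^\circ+f^{\rm high},$$

where $f^{\rm low}$ collects the components with $|k|\le m-r_0-t$. All three terms are bounded by $(1+(2m+2)^s)\tau\le\sqrt{\delta N}$. By (E), $S_nf^{\rm low}=0$ when $N'$ divides $n$.

For the middle term, we use $\|\varphi_k\|_2^2\le b^{|k|}\|\varphi\|_1^2$ and $\|f\mathbf 1_{\{L>T\}}\|_1\le C/T$. These give

$$\|\Pi_m(f\mathbf 1_{\{L>T\}})\|_2^2\le Cm^s\delta^{2s}\le m^{-2}.$$

Hence $\|\Pi_mf^\circ\|_2\le\|\Pi_mf\|_2+\sqrt{\beta_m}+1/m\le3\eta$. Since $\sqrt\delta\le\eta$, Lemma 5.2 yields

$$\mathbb E\max_{f\in\mathcal F_m}M_N(\Pi_mf^\circ)^q\le CN^{q/2}\eta^{q-\alpha}.$$

So the middle term is negligible.

Finally, $f^{\rm high}$ satisfies the hypotheses of Proposition 5.4. For a suitable $C_0=C_0(b,t,s,\alpha)$,

$$\mu\big(|S_nf^{\rm high}|>C_0\sigma\sqrt{N\log m}\big)\le Cm^{-\alpha-4}.$$

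The sum over all pairs $(f,n)$ is at most $Cm^{-2}$. The Borel–Cantelli lemma proves (5.10). ∎

*Proof of Theorem* 3.3. Part (b) follows from Etemadi's argument [4]. Let $0\le f\in L^1$ and $n_j=\lfloor\kappa^j\rfloor$ with $\kappa>1$. Both series

$$\sum_jn_j\,\mathbb P(f>n_j),\qquad \sum_jn_j^{-1}\,\mathbb P\big(f^2\mathbf 1_{\{f\le n_j\}}\big)$$

converge. So (5.2) gives $\mathbb P_{n_j}f\to\mathbb Pf$ a.s. Now use the monotonicity of $n\mathbb P_nf$ and let $\kappa\downarrow1$.

Parts (a) and (c) share a construction. Let $z_n\ge\sqrt n$. Suppose that functions $\varphi_j$, with $|\varphi_j|\le1$, depend on disjoint finite sets of digit positions of the first coordinate, and that

$$\mu\big(|S_n\varphi_j|>4^jz_n\text{ for some }n\ge j\big)\ge1-2^{-j},\qquad j\ge3.\tag{5.12}$$

Put $f=\sum_{j\ge3}2^{-j}\varphi_j$. Under either scrambling, different digit positions use independent randomness. So the first $n$ in (5.12) is independent of the sequence $(S_n(f-2^{-j}\varphi_j))_n$. By (5.2), at that $n$ we have $|S_n(f-2^{-j}\varphi_j)|\le2^{j-1}z_n$, except with probability $C4^{-j}$. Hence $\limsup_n|S_nf|/z_n=\infty$ a.s. It remains to achieve (5.12) using digits beyond any prescribed position.

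For (a), take $z_n=\max(\sqrt n,\varepsilon_nn\lambda_n)$. By (1.3), the event in (5.12) has probability at least $1-2^{-j}$ for i.i.d. Bernoulli$(1/b)$ variables, even with $n$ bounded by some $n^*$. Choose $D$ so large that the first coordinates of $a_1,\dots,a_{n^*}$ lie in distinct nodes of depth $D-1$. The $D$th digits of $Y_1,\dots,Y_{n^*}$ are then i.i.d. Let $\varphi_j$ be the indicator that this digit is zero.

For (c), take $z_n=\sqrt n\exp(\frac1{10}\sqrt{\log\log n})$. Fix $m^*$ and consider

$$\varphi=(-1)^{x_1x_2+\dots+x_{2D-1}x_{2D}},$$

where $x_1,\dots,x_{2D}$ are digits at positions beyond $m^*$. Let $u\in\mathbb F_2^{m^*}$ be the digit vector of $i-1$. The digits $x_l$ of $Y_i$ are independent uniform affine functions of $u$. Products of two affine functions generate the group of polynomials of degree at most 2, and they include 0. So, as $D\to\infty$, the exponent converges in law to a uniform polynomial $R$ of degree at most 2. Also $\mathbb P\varphi=2^{-D}\to0$. Thus $(2^{-m/2}S_{2^m}\varphi)_{m\le m^*}$ converges in law to

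$$W_m=2^{-m/2}\sum_{u\in\mathbb F_2^m}(-1)^{R(u)},\qquad m\le m^*.$$

Let $e_m$ be the dimension of the radical of the alternating form of $R$ on $\mathbb F_2^m$. Each nonzero vector lies in the radical with probability $2^{1-m}$, so $\mathbb E2^{e_m}\le3$. By [10, Chapter 15], the sum $2^{-m/2}\sum_u(-1)^{R(u)+\ell(u)}$ has modulus $2^{e_m/2}$ for a fraction $2^{-e_m}$ of the linear forms $\ell$, and vanishes for the others.

Passing from $m$ to $m+1$ adds $u_{m+1}$ times a fresh uniform affine function. Conditionally on the past, this gives two rules.

- If $W_m=0$, then $W_{m+1}\ne0$ with probability $2^{-e_m}$.
- If $W_m\ne0$, then $W_m^2=2^{e_m}$, and $W_{m+1}^2=2W_m^2$ with probability $2^{-e_m-1}$.

Fix a large integer $\nu$. From any state with $e_m\le\nu$, the sequence $W^2$ reaches at least $2^\nu$ within $\nu+1$ steps with probability at least $2^{-\nu-\nu(\nu+1)/2}\ge2^{-2\nu^2}$.

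Consider the first $2^{3\nu^2}$ positive multiples $m$ of $\nu+2$. By Markov's inequality, at least half of them have $e_m\le\nu$, except with probability $6\cdot2^{-\nu}$. Hence, with probability tending to 1 as $\nu\to\infty$, some $m\in[\nu,2^{4\nu^2}]$ has $|W_m|\ge2^{\nu/2}$.

For such $m$ we have $2^{-m/2}z_{2^m}\le e^{\nu/5}=o(2^{\nu/2})$. Choosing $\nu$ large, then $m^*=2^{4\nu^2}$, and then $D$ large gives (5.12). ∎

### 5.4. Proofs of the corollaries

*Proof of Corollary* 4.1. By truncation, Theorems 3.1 and 3.3(b) give $\mathbb P_nf\to\mathbb Pf$ a.s. for every Lebesgue measurable $f$ with values in $[0,\infty]$. For $O$ in a countable base of $\Theta$, the function $g_O=\inf_{\theta\in O}g(\cdot,\theta)$ is universally measurable. Almost surely, for all such $O$,

$$\mathbb Pg_O\le\liminf_n\inf_OG_n\le\limsup_n\inf_OG_n\le\inf_OG.$$

The last inequality uses a countable minimizing sequence in $O$. As $O$ shrinks to $\theta$, lower semicontinuity and monotone convergence give $\mathbb Pg_O\uparrow G(\theta)$. So both epigraphical limits equal $G(\theta)$. ∎

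*Proof of Corollary* 4.2. As above, $\limsup_nv_n\le v$ a.s. For the lower bound we use subsampling, as in [11]. Fix an integer $r$ and $x>0$, and put

$$\psi(y_1,\dots,y_r)=\min\Big(x,\ \inf_\theta\frac1r\sum_{j\le r}g(y_j,\theta)\Big).$$

This function is bounded and universally measurable, and $v_n\ge\mathbb P_n^{\otimes r}\psi$. By hypothesis, $\mathbb P^{\otimes r}\psi\to\min(x,v)$ as $r\to\infty$. It therefore suffices to show that $\mathbb P_n^{\otimes r}\psi\to\mathbb P^{\otimes r}\psi$ a.s.

Let $i_1,\dots,i_r$ be independent and uniform on $\{1,\dots,n\}$, and let $l=\lfloor(\log_bn)/(2s)\rfloor$. The $(l,\dots,l)$-boxes containing the $a_{i_j}$ are within $O(n^{-1/2})$ in total variation of independent uniform boxes. Except with probability $O(n^{-1/(2s)})$, their nodes are distinct in every coordinate. In that case the scrambled digits after the $l$th are independent and uniform, and independent of the earlier ones.

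So the law of $(Y_{i_1},\dots,Y_{i_r})$ is within $O(n^{-1/(2s)})$ of $\mathbb P^{\otimes r}$ in total variation. Using this for $r$ and $2r$ gives

$$\mathbb E\big(\mathbb P_n^{\otimes r}\psi-\mathbb P^{\otimes r}\psi\big)^2=O(n^{-1/(2s)}).$$

Convergence holds a.s. along $n=j^{4s}$. It extends to all $n$ because $\psi$ is bounded and consecutive terms of this subsequence have ratio tending to 1. ∎

*Proof of Corollaries* 4.3 *and* 4.4. Both the class $\{g(\cdot,\theta)\}$ under (L) and the class $\{\mathbf 1_{\{h\le x\}}\}$ satisfy (B); see [21, Examples 19.7 and 19.6]. Theorem 3.2 gives Corollary 4.4. It also gives $\sup_\Theta|G_n-G|=o(\lambda_n)$, which implies Corollary 4.3(a). For (b),

$$c|\theta_n-\theta^*|^2\le(G-G_n)(\theta_n)-(G-G_n)(\theta^*)\le|\theta_n-\theta^*|\sup_{\theta\in\Theta}\big|(\mathbb P_n-\mathbb P)\nabla_\theta g(\cdot,\theta)\big|.$$

Apply Theorem 3.2 to the partial derivatives. ∎

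## Appendix A. Three inequalities

**Burkholder's inequality** [2]. Let $Z_0,Z_1,\dots$ be the initial value and the differences of a Hilbert space valued martingale. For $2\le q<\infty$,

$$\mathbb E\Big\|\sum_iZ_i\Big\|^q\le C_q\,\mathbb E\Big(\sum_i\|Z_i\|^2\Big)^{q/2}.\tag{A.1}$$

The right-hand side is itself a moment of a Hilbert norm. The inequality can therefore be applied successively in several independent coordinates.

**Finner's inequality** [5]. Let $F_1,\dots,F_4\ge0$ be functions of finitely many independent variables, each of which is an argument of exactly two of the functions. Then

$$\mathbb E(F_1F_2F_3F_4)\le\prod_{\nu=1}^4\|F_\nu\|_2.\tag{A.2}$$

**A self-normalized inequality.** Suppose that each step of a filtration reveals one independent uniform permutation of $b$ symbols. Let $Z_i$ be martingale differences whose sum converges a.s. There is $\kappa=\kappa(b)$ such that, for all $x,w>0$,

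$$\mu\Big(\Big|\sum_iZ_i\Big|>x,\ \sum_iZ_i^2\le w\Big)\le2e^{-x^2/(4\kappa w)}.\tag{A.3}$$

To see this, let $Z$ be a centered function of one permutation. We check that $\mathbb Ee^{Z-\kappa Z^2}\le1$ for large $\kappa\ge1$. If $Z\ge-1/2$ everywhere, use $e^{z-z^2}\le1+z$. Otherwise the expectation is at most $(1-1/b!)e^{1/(4\kappa)}+e^{-\kappa/4}/b!$, which is at most 1 for large $\kappa$.

Hence $\exp(\gamma\sum Z_i-\kappa\gamma^2\sum Z_i^2)$ is a supermartingale for every real $\gamma$. Fatou's lemma and Markov's inequality, with $\gamma=\pm x/(2\kappa w)$, give (A.3).
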